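# The Memory Cost of Monotonicity by Construction: Free at Two States, Maximal at Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score can be monotone in every exposure input without being computed by monotone steps. This paper asks how much recurrent memory it costs to require monotone steps. We consider continuous recurrences whose state determines some strictly increasing statistic of the inputs, such as an exponentially weighted moving average (EWMA), and find a sharp threshold. A monotone score computed with one or two states can be reproduced on any finite dataset by an order-preserving recurrence with the same number of states. With three states the cost is maximal: an explicit continued-fraction score at horizon $T$ needs $T-1$ order-preserving states, as many as storing the raw lags. The lower bound allows arbitrary nonlinear, discontinuous and time-varying updates, and asks only for correct ranking of finite datasets. Two further results show that a cubic in three EWMAs and the last value needs at least $\sqrt T-1$ order-preserving states, and that a monotone score with $2k+2$ states can have AUC $1$ where order-preserving recurrences with $o(T^{1-1/k}/\log T)$ states have AUC at most $1/2+o(1)$.

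## 1 Introduction

Scores built from exposure histories are often required never to fall when an exposure rises. Tan (2026a) meets this requirement by construction, with a recurrence in which every update and the final head preserve order. That study finds three statistics that its learned channel misses: the longest run, an early window and the running minimum. One additional small channel repairs each of them. A constrained model on the raw lags also reaches them, but gives up aggregation.

These repairs suggest a general question. *If a monotone score can be tracked with a few numbers, can it be tracked with a few numbers by order-preserving updates?* Both sides of this comparison compute a monotone function. Any difference is therefore the cost of obtaining the guarantee by composition.

**Claims.** We prove four statements, using the definitions of Section 3.

- **C1 (two states are free).** If a continuous recurrence with a strictly increasing level has $k\le2$ states and a monotone score, then $k$ order-preserving states suffice.
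- **C2 (three states can force the raw lags).** Some three-state recurrence of the same kind requires exactly $T-1$ order-preserving states.
- **C3 (EWMA channels already show a gap).** Some monotone polynomial score in three EWMAs and the last value requires at least $\sqrt T-1$ order-preserving states.
- **C4 (the gap can be predictive).** With a larger constant number of states, the gap separates perfect AUC from chance.

**Contributions.** C1 and C2 determine the worst-case cost for every number of states and every horizon $T\ge3$. C2 also limits the repair strategy: no choice of order-preserving channels, learned or engineered, ranks its score with less memory than the raw lags.

**Paper organization.** Earlier work is discussed in Section 2 and the problem is defined in Section 3. Section 4 constructs the scores, Section 5 gives the theorems, and Section 6 states their limits. Two longer proofs are in the appendices.

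## 2 Related Work

### 2.1 Monotone neural networks

Tan (2026a) introduces the rank closure used here and studies it for one separable channel. Tan (2026b) adds gated and vector-input channels. Mikulincer and Reichman (2022), Hertrich and Loho (2024), and Bakaev et al. (2025) prove limitations of monotone feed-forward networks with specified units. Our bounds concern memory and place no restriction on the units.

Krasnov et al. (2026) show that a feature extractor inducing a ball-shaped partition of a dataset can be made monotone by at most doubling its dimension. That result does not require a monotone readout. C3 shows that no constant factor suffices once the readout must be monotone too.

### 2.2 Positive and monotone realizations

Order-preserving recurrences are the discrete-time form of the cooperative systems of Angeli and Sontag (2003). The closest precedent for our threshold is linear positive realization, surveyed by Benvenuti and Farina (2004). A second-order filter with non-negative impulse response has a second-order positive realization, whereas third-order filters can need arbitrarily large ones. Those lower bounds apply to linear time-invariant competitors. They give nothing here, because at a fixed horizon a monotone linear score is a weighted sum and needs one state.

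### 2.3 Order dimension and non-negative rank

Our upper bound uses the two-dimensionality criterion of Dushnik and Miller (1941). It adapts the left–right argument for finite planar lattices (Baker, Fishburn and Roberts, 1972). The additional work is to extract a planar order from an arbitrary continuous state map, consistently across time.

The causal order of three-dimensional Minkowski space has unbounded order dimension (Meyer, 1993). Bounds of that kind do not suffice here, because a competing state need not be a function of the original state. In the linear setting, the same freedom leads to non-negative rank (Yannakakis, 1991).

The pigeonhole step in C3 is modeled on the face-counting bound of Goemans (2015). The counting in C4 follows the idea of Füredi and Kahn (1988), who showed that projective planes have large order dimension.

**Positioning.** We know of no earlier result determining the worst-case state cost of nonlinear order-preserving realization.

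## 3 Admissible Recurrences: Problem and Reduction

### 3.1 Problem setup

Exposures lie in $I=[0,M]$, where $M$ can be changed by rescaling, and $T\ge3$. We write $\preceq$ for the coordinatewise order, $\ll$ for strict inequality in every coordinate, and $\mathbf e_s$ for a unit vector. *Monotone* means non-decreasing for $\preceq$.

A *$k$-state recurrence* has a fixed $h_0\in\mathbb R^k$ and computes
$$h_t=\Phi_t(h_{t-1},x_t)\in\mathbb R^k,\qquad f(x_{1:T})=F(h_T).$$
It is *continuous* if every $\Phi_t$ is continuous.

The recurrence *has a level* if, for each $1\le t<T$, there is a continuous real function $G_t$ on the reachable states such that $G_t(h_t)$ is strictly increasing in each of $x_1,\dots,x_t$. Two common conditions each imply this:

- One state is an EWMA with a strictly increasing transform.
- The updates and head are continuous and the score is strictly increasing. Here $G_t$ is the score obtained by continuing with zeros.

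**Admissibility.** A recurrence is *admissible* if every $\Phi_t$ and $F$ is monotone in all its arguments, on the reachable states. No regularity is required. Let $\mathcal A_d$ be the set of scores of admissible $d$-state recurrences. This class includes Tan's channels under monotone neural or tree heads, and weight-constrained Elman networks, provided every stored number counts as a state.

Following Tan (2026a, Appendix B), $f$ lies in the *rank closure* of $\mathcal A_d$ if every finite set on which $f$ is injective is ordered identically by $f$ and by some member of $\mathcal A_d$. Uniform limits of members belong to the rank closure. Define
$$\operatorname{adm}(f)=\min\{d\ge1: f\text{ lies in the rank closure of }\mathcal A_d\}.$$
Every monotone $f$ has $\operatorname{adm}(f)\le T-1$: store $x_1,\dots,x_{T-1}$ and evaluate $f$ in the last update.

### 3.2 From rank closure to orders on prefixes

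Cut an admissible recurrence with score $\hat f$ at time $n$. For prefixes $p,q$ and any continuation $w$, composition gives
$$p\preceq q\ \Longrightarrow\ h_n(p)\preceq h_n(q),\qquad h_n(p)\preceq h_n(q)\ \Longrightarrow\ \hat f(p,w)\le\hat f(q,w).\tag{1}$$
The next lemma transfers this property to the rank closure.

**Lemma 1 (Prefix orders).** *Let $f$ be continuous and non-constant on every open box. Suppose $\operatorname{adm}(f)\le d$, and put $n=T-1$. Then there are total preorders $\le_1,\dots,\le_d$ on $U=(0,M)^n$, each containing $\preceq$, such that*
$$p\le_i q\text{ for all }i\quad\Longrightarrow\quad f(p,w)\le f(q,w)\text{ for all }w\in I.\tag{2}$$

*Proof.* Take finitely many triples $(p,q,w)\in U\times U\times(0,M)$ with $f(p,w)>f(q,w)$. For each, choose nearby points $y\preceq(p,w)$ and $y'\succeq(q,w)$ with $f(y)>f(y')$. Since $f$ takes infinitely many values on every open box, we can make all the chosen values distinct.

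Some $\hat f\in\mathcal A_d$ orders the chosen points correctly, so
$$\hat f(p,w)\ge\hat f(y)>\hat f(y')\ge\hat f(q,w).$$
Let $\le_i$ compare the $i$th coordinates of its state at time $n$. By (1), each triple has an $i$ with $p\not\le_i q$.

The $d$-tuples of total preorders containing $\preceq$ form a closed subset of the compact space $\{0,1\}^{[d]\times U\times U}$. Each triple imposes a closed condition, and any finitely many of these conditions can be met. Hence all can be met at once. This gives (2) for interior $w$, and continuity gives the endpoints. ∎

## 4 Adversarial Scores and Their Recurrences

### 4.1 The continued-fraction score

Take $M=5$. For $j\in\mathbb Z$, define
$$\phi_x(\theta)=\begin{cases}(j+1)\pi+\arctan(x-\cot\theta),& j\pi<\theta<(j+1)\pi,\\ j\pi+\pi/2,&\theta=j\pi.\end{cases}$$
This function is jointly continuous and strictly increasing in $\theta$. It is constant in $x$ when $\theta\in\pi\mathbb Z$, and strictly increasing in $x$ otherwise. Therefore
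$$f^{\mathrm{cf}}(x)=\phi_{x_1}\circ\cdots\circ\phi_{x_T}(\pi/2)$$
is continuous, monotone and strictly increasing in $x_T$.

The score is the classical Prüfer angle of a continued fraction. The values $r_t=\tan\big(\phi_{x_t}\circ\cdots\circ\phi_{x_T}(\pi/2)\big)\in\mathbb R\cup\{\infty\}$ satisfy
$$r_T=x_T,\qquad r_t=x_t-1/r_{t+1}.$$
The lower bound rests on the following consequence.

> **(N)** For $s<T$, with the other inputs fixed, $f^{\mathrm{cf}}$ is constant in $x_s$ if $r_{s+1}=0$ and strictly increasing in $x_s$ otherwise.

**Proposition 1.** *A continuous, time-invariant three-state recurrence with a level computes $f^{\mathrm{cf}}$.*

*Proof.* Let $A(x)=\begin{pmatrix}0&-1\\1&-x\end{pmatrix}$. Then $\phi_x(\theta)$ is a continuous choice of argument of $A(x)(\cos\theta,\sin\theta)^\top$.

Consider all pairs $(B,\psi)$ where $B\in SL_2(\mathbb R)$ and $\psi(\theta)$ is a continuous argument of $B(\cos\theta,\sin\theta)^\top$. By polar decomposition, each pair is given by a unique $(\omega,a,b)\in\mathbb R^3$ through
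$$B=\operatorname{Rot}(\omega)\exp\begin{pmatrix}a&b\\b&-a\end{pmatrix},\qquad \psi(\theta)=\theta+\omega+\delta_{a,b}(\theta).$$
Here $\delta_{a,b}(\theta)\in(-\pi/2,\pi/2)$ is the angle through which the positive definite factor turns the direction $\theta$.

Start at the identity and update by $(B,\psi)\mapsto(BA(x),\psi\circ\phi_x)$. The new coordinates $(a',b')$ depend continuously on the old state and $x$. So does $\omega'=\psi(\phi_x(0))-\delta_{a',b'}(0)$. The head returns $\psi(\pi/2)$.

Raising any input already read increases $\psi(\theta)$ strictly for all but countably many $\theta$. Thus $\int_0^\pi\psi(\theta)\,d\theta$ is a level. ∎

### 4.2 The cubic EWMA score

Take $M=1$ and $0<\alpha<1$, and set
$$f^{\mathrm{cub}}(x)=\sum_{t=1}^T\alpha^{T-t}(x_t-x_T)^3+\frac{3x_T}{1-\alpha}.$$
For $t<T$, its derivative in $x_t$ is $3\alpha^{T-t}(x_t-x_T)^2\in[0,3]$. Its derivative in $x_T$ is positive, so the score is monotone.

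Expanding the cubes expresses the score as a polynomial in $x_T$ and three EWMAs with transforms $x,x^2,x^3$. These three states suffice until the last update, which evaluates the polynomial. Each channel is admissible, but the polynomial is not monotone in the channels.

### 4.3 The paired high-water mark

Take $M=1$, a prime power $q$ and an integer $k\ge2$. The projective space of $\mathbb F_q^{k+1}$ has $N=(q^{k+1}-1)/(q-1)$ points and $N$ hyperplanes. Put $T=2N$. Index the first $N$ inputs $u_s$ by points and the last $N$ inputs $y_H$ by hyperplanes. Define the monotone score
$$f^{\mathrm{pair}}(u,y)=\max_{s\notin H}\min(u_s,y_H).$$

**Proposition 2.** *A continuous recurrence with $2k+2$ states computes $f^{\mathrm{pair}}$.*

*Proof.* Put $m(u)_H=\max_{s\notin H}u_s$. For a linear subspace $W$, put $\chi(W)_H=\mathbf 1[W\not\subseteq H]$. If $W_\theta$ is the span of the points with $u_s>\theta$, then
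$$m(u)=\int_0^1\chi(W_\theta)\,d\theta.$$
The subspaces $W_\theta$ are nested. Hence $m(u)$ lies in the span of the $k+1$ vectors $\chi(W)$ given by the nonzero members of some complete flag.

There are finitely many such spans, and all contain the all-ones vector. The sum of any two therefore has dimension at most $2k+1$. A generic linear map $L:\mathbb R^N\to\mathbb R^{2k+1}$ is injective on each of these sums, and hence on the compact set $m(I^N)$. By Tietze's theorem, its inverse there extends to a continuous map $E:\mathbb R^{2k+1}\to\mathbb R^N$.

During the first half, store $z=Lm(u)$, treating unread inputs as zero. The update is $z\mapsto L\max(E(z),u_s\chi(s))$, with a coordinatewise maximum. During the second half, keep $z$ and use one more state for the running maximum of $\min(E(z)_H,y_H)$. ∎

## 5 Results

| Claim | Score | Unconstrained states | Admissible states |
|---|---|---|---|
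| C1 | Any monotone score from a continuous recurrence with a level | $k\le2$ | At most $k$ |
| C2 | $f^{\mathrm{cf}}$ | $3$ | Exactly $T-1$ |
| C3 | $f^{\mathrm{cub}}$ | $3$ | At least $\sqrt T-1$ |
| C4 | $f^{\mathrm{pair}}$ | $2k+2$ | $\Omega(T^{1-1/k}/\log T)$, even for AUC $0.51$ |

### 5.1 Two states are free (C1)

**Theorem 1.** *Let $k\le2$, and let $f$ be a monotone score computed by a continuous $k$-state recurrence with a level. For every finite $X\subset I^T$, some admissible $k$-state recurrence with continuous piecewise-linear maps agrees with $f$ on $X$. In particular, $\operatorname{adm}(f)\le k$. If $f$ is continuous, it is a uniform limit of such scores.*

*Proof.* The proof is in Appendix A. ∎

For example, Tan (2026a) excludes variance from the score because it is not monotone. Suppose a function of an EWMA and its exponentially weighted variance is nevertheless monotone in the exposures. Theorem 1 says that two admissible states can replace that pair.

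### 5.2 Three states can force the raw lags (C2)

**Theorem 2.** *For every $T\ge3$, $\operatorname{adm}(f^{\mathrm{cf}})=T-1$.*

The proof finds two prefixes that a smaller state cannot distinguish. It then shows that an input which is irrelevant to the score after one prefix must be irrelevant after the other. For the continued fraction, this forces the prefixes to be equal.

*Proof.* Write $f=f^{\mathrm{cf}}$ and $n=T-1$. Suppose $\operatorname{adm}(f)=d\le n-1$, and take the preorders of Lemma 1. For $u\in(2,3)^n$, let $R_su$ be $u$ with its $s$th coordinate raised to $4$.

*Step 1: a box on which every order is flat or steep in every input.* For an open box $Q\subseteq(2,3)^n$, call the pair $(i,s)$

- *flat* if $R_su\le_i v$ for all $u\ll v$ in $Q$;
- *steep* if $v\le_i R_su$ for all $u,v\in Q$.

Both properties pass to sub-boxes. If $(i,s)$ is not flat, there are $a\ll b$ in $Q$ with $b\le_iR_sa$. For $u,v$ in the open box between $a$ and $b$,
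$$v\le_i b\le_iR_sa\le_iR_su,$$
so $(i,s)$ is steep on that box. Treating the finitely many pairs in turn gives a box $Q$ on which every pair is flat or steep.

*Step 2: two indistinguishable prefixes.* For $u,v\in Q$, write $u\lesssim_i v$ if $u'\le_i v'$ whenever $u',v'\in Q$, $u'\ll u$ and $v\ll v'$. This relation is closed in $Q\times Q$. It contains $\le_i$, so it is total.

Choose a sphere $\{c+z:|z|=\rho\}\subset Q$, and put
$$Z_i=\{z:|z|=\rho,\ c+z\lesssim_i c-z\}.$$
The closed sets $Z_i$ and $-Z_i$ cover $\{|z|=\rho\}$. The function
$$z\mapsto\operatorname{dist}(z,Z_i)-\operatorname{dist}(-z,Z_i)$$
is continuous and odd. One of its two terms is always zero, so it vanishes only on $Z_i\cap-Z_i$.

By the Borsuk–Ulam theorem, $d\le n-1$ continuous odd functions on $S^{n-1}$ have a common zero. We obtain distinct $u,v\in Q$ with $u\lesssim_i v$ and $v\lesssim_i u$ for all $i$. By (2) and continuity,
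$$f(u,w)=f(v,w)\quad\text{for all }w.\tag{3}$$

*Step 3: irrelevant inputs transfer.* Fix $s\le n$ and $\delta>0$ with $u+\delta\mathbf e_s\in Q$. For small $\varepsilon>0$, set
$$p=u+\delta\mathbf e_s-2\varepsilon\mathbf 1,\qquad q=R_s(v+\varepsilon\mathbf 1).$$
If $(i,s)$ is steep, then $p\le_iq$ because $p\in Q$. If it is flat, then
$$p\le_iR_s(u-2\varepsilon\mathbf 1)\le_i u-\varepsilon\mathbf 1\le_i v+\varepsilon\mathbf 1\le_i q.$$
Apply (2) and let $\varepsilon\to0$ to get $f(u+\delta\mathbf e_s,w)\le f(R_sv,w)$ for all $w$.

Suppose $r_{s+1}(v,w)=0$. By (N) and (3), the right side equals $f(u,w)$. The score at $(u,w)$ is then not strictly increasing in input $s$, so (N) gives
$$r_{s+1}(v,w)=0\quad\Longrightarrow\quad r_{s+1}(u,w)=0.\tag{4}$$

*Step 4: contradiction.* Let $j$ be the largest index with $u_j\ne v_j$.

If $j=1$, take $w=3$. All $r_t$ then exceed $1$, so $r_2\neq0$. By (N), $f(u,3)\ne f(v,3)$, contrary to (3).

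If $j\ge2$, start from $r_j=0$ and define $r_{t+1}=1/(v_t-r_t)$ for $t=j,\dots,n$. These values lie in $(0,1)$ because $v_t>2$. With $w=r_T$ we have $r_j(v,w)=0$. Since $u$ and $v$ agree after index $j$, we also have $r_j(u,w)=u_j-v_j\ne0$. This contradicts (4) with $s=j-1$. ∎

**Corollary 1 (Worst-case cost).** *Among monotone scores computed by continuous $k$-state recurrences with a level,*
$$\max\operatorname{adm}(f)=\begin{cases}k,&k=1,2,\\T-1,&k\ge3.\end{cases}$$

*Proof.* By Proposition 1 and Theorems 1 and 2, only the lower bound for $k=2$ remains. The strictly increasing score $(1+2x_3)x_1+2x_2+3\sum_{t\ge3}x_t$ uses two states. With later inputs zero, the prefixes $(1,0)$ and $(0,1)$ score $1$ and $2$ when $x_3=0$, and $6$ and $5$ when $x_3=1$. By (1), one admissible state cannot produce this reversal. ∎

At the horizon $T=24$ used by Tan (2026a), the worst cases for one, two and three states are $1$, $2$ and $23$.

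### 5.3 EWMA channels already show a gap (C3)

**Theorem 3.** *For every $\alpha\in(0,1)$, $\operatorname{adm}(f^{\mathrm{cub}})\ge\sqrt T-1$.*

*Proof.* The proof is in Appendix B. ∎

Requiring a monotone head can therefore have an unbounded memory cost, even when the channels and the final score are already monotone. The bound holds however the channels are redesigned.

### 5.4 The gap can be predictive (C4)

Generate labeled data for Section 4.3 as follows. Draw a uniform hyperplane $H$. A positive example is $(\mathbf e_s,\mathbf e_H)$, with $s$ uniform outside $H$. A negative example is $(\mathbf 1_H,\mathbf e_H)$, where $\mathbf 1_H$ indicates the points of $H$. The score $f^{\mathrm{pair}}$ equals the label, so its area under the ROC curve (AUC) is $1$.

**Theorem 4.** *On this distribution, with ties counted as one half, every $\hat f\in\mathcal A_d$ satisfies*
$$\operatorname{AUC}(\hat f)\le\frac12+\frac{d(1+\ln N)}{q^{k-1}}\le\frac12+\frac{4d(1+\ln T)}{T^{1-1/k}}.$$

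*Proof.* Couple a positive and a negative example through the same $H$, and call their scores $S_1$ and $S_0$. Against an independent negative example, $S_0$ has AUC exactly $1/2$. Therefore
$$\operatorname{AUC}(\hat f)\le\tfrac12+\Pr(S_1>S_0).$$

Write $h^1,\dots,h^d$ for the state coordinates at time $N$. If $S_1>S_0$, then (1) gives an $i$ with
$$h^i(\mathbf e_s)>h^i(\mathbf 1_H)\ge h^i(\mathbf e_{s'})\quad\text{for all }s'\in H.$$
Fix $i$ and list the points in non-increasing order of $h^i(\mathbf e_s)$. The displayed event requires $s$ to be among the $J$ points listed before the first point of $H$.

A given point lies in $H$ with probability $\beta=(q^k-1)/(q^{k+1}-1)$. Two distinct points both do with probability $(q^{k-1}-1)/(q^{k+1}-1)\le\beta^2$. Apply Chebyshev's inequality to the number of the first $j$ points that lie in $H$. It gives
$$\Pr(J\ge j)\le\frac{1-\beta}{j\beta},\qquad \mathbb EJ\le\frac{1-\beta}{\beta}(1+\ln N).$$
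Given $H$, the point $s$ is uniform on $N(1-\beta)$ points. The event for coordinate $i$ thus has probability at most $(1+\ln N)/(N\beta)$. Sum over $i$, and use $N\beta\ge q^{k-1}$ and $T\le4q^k$. ∎

## 6 Discussion and Limitations

**Rankings and cutoffs.** Read from newest to oldest, $f^{\mathrm{cf}}$ is a one-state admissible recurrence. Each fixed cutoff also needs only one admissible state in the forward direction. Put $b_0=-\tau$ and $b_t=-\phi_{x_t}^{-1}(-b_{t-1})$. Then $f^{\mathrm{cf}}>\tau$ exactly when $b_T>-\pi/2$. The cost in Theorem 2 arises from serving all cutoffs at once.

**Tolerance.** Theorems 2 and 3 exclude exact ranking and arbitrarily accurate approximation. They do not give an error bound of practical size. Indeed, the state $b_t$ serves every cutoff in $\tau+\pi\mathbb Z$, so $\lceil\pi/\varepsilon\rceil$ admissible states approximate $f^{\mathrm{cf}}$ within $\varepsilon$. Theorem 4 gives a fixed predictive gap, but uses more states and updates that depend on the horizon.

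**Scope.** Theorem 1 bounds memory only. Its updates may be large, and need not be EWMAs or high-water marks. The lower-bound scores are adversarial, and we make no claim that real portfolios contain them.

**Future work.** We have not determined whether Theorem 1 holds without a level, or where $\operatorname{adm}(f^{\mathrm{cub}})$ lies between $\sqrt T-1$ and $T-1$. We also leave open whether three states can produce an AUC gap like that of Theorem 4.

## 7 Conclusion

For continuous recurrences with a level, monotonicity by construction needs no extra memory up to two states. From three states onward it can require the entire history. Small admissible repairs therefore always exist for two-state mechanisms of this kind, and can fail to exist for three-state ones.

## Broader Impact Statement

The results are mathematical and use no personal data. They show that requiring monotone components can exclude compact models whose scores are provably monotone. They do not argue against requiring monotone scores.

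## Appendix A: Admissible realization of one- and two-state scores

We prove Theorem 1, first for $k=2$. Fix $1\le t<T$ and let $C=I^t$, with bottom corner $\mathbf 0$ and top corner $\mathbf M$. Normalize the level $g=G_t\circ h_t$ to have range $[0,1]$. Only these two corners have levels $0$ and $1$.

**Step 1: lift the state.** Identify $\mathbb R^2$ with $\mathbb C$. On the convex set $C\setminus\{\mathbf 0,\mathbf M\}$, the function
$$\zeta_t(u)=\frac{h_t(u)-h_t(\mathbf 0)}{h_t(u)-h_t(\mathbf M)}$$
is continuous, finite and nonzero. It therefore has a continuous logarithm $\ell_t$. Compose $\ell_t$ with
$$a+ib\mapsto\tanh a+i(1-|\tanh a|)\tanh b,$$
a homeomorphism of $\mathbb C$ onto the interior of $D=\{z:|\operatorname{Re}z|+|\operatorname{Im}z|\le1\}$.

The real part of $\ell_t$ tends to $-\infty$ at $\mathbf 0$ and to $+\infty$ at $\mathbf M$. The composition thus extends to a continuous map $\lambda_t:C\to D$ sending these corners to $-1$ and $1$.

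Put $Y=\lambda_t(C)$. The value $\lambda_t(u)$ determines $h_t(u)$. Since $C$ is compact, the state and the level are continuous functions on $Y$. Let $Y_c$ be the set of points of $Y$ with level $c$.

A *track* is a continuous map $\Gamma:[0,1]\to Y$ with $\Gamma(c)\in Y_c$. It is a simple arc from $-1$ to $1$ that otherwise lies inside $D$. By the Jordan curve theorem, $D\setminus\Gamma$ has an upper component $\Gamma^+$ and a lower component $\Gamma^-$, and $\Gamma$ lies in the closure of each. Two tracks can meet only at equal parameters.

Let $\gamma_u$ be the broken line $\mathbf 0\to u\to\mathbf M$, parameterized by level. Then $\lambda_t\circ\gamma_u$ is a track through $\lambda_t(u)$. The map $u\mapsto\gamma_u(c)$ has closed graph, so it is continuous, and it maps $C$ onto $g^{-1}(c)$. Hence $g^{-1}(c)$ and $Y_c$ are connected.

**Step 2: order each level set.** For distinct $y,z\in Y_c$, write $y>z$ if $y\in\Gamma^+$ for a track $\Gamma$ through $z$.

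This does not depend on the track. Closing $\Gamma$ along the upper boundary of $D$ gives a loop whose winding number about $y$ detects the side. For two tracks through $z$, these loops differ by a loop at levels at most $c$ and a loop at levels at least $c$. Following a track from $y$ to $1$, and then the real axis to infinity, avoids the first loop. Going toward $-1$ avoids the second. Both therefore have winding number zero about $y$.

Suppose $y\in\Gamma^+$, where $\Gamma$ passes through $z$. Take a track through $y$. Keep it on the maximal open parameter interval around $c$ where it avoids $\Gamma$, and follow $\Gamma$ elsewhere. The resulting track $\Delta$ misses the connected set $\Gamma^-$, so $\Gamma^-\subseteq\Delta^-$. Since $z\in\overline{\Gamma^-}\setminus\Delta$, we also have $z\in\Delta^-$.

The same argument applies with the sides exchanged. Thus exactly one of $y>z$ and $z>y$ holds. If $y>z>z'$, then $z'\in\Gamma^-\subseteq\Delta^-$, so $y>z'$. We have a linear order on $Y_c$ whose strict rays $Y_c\cap\Gamma^\pm$ are open.

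A linear order with open strict rays on a second-countable space has a continuous strictly increasing map to $\mathbb R$ (Debreu, 1964). Since $Y_c$ is compact and connected, it is an arc or a point. Connectedness also shows that two tracks keep the same relative order on any parameter interval where they do not meet.

**Step 3: obtain two global orders.** Let $\sqsubseteq$ be the transitive closure of the relations $\lambda_t(u)\sqsubseteq\lambda_t(v)$ for $u\preceq v$. It is a partial order because nontrivial steps raise the level. Call a track *rising* if it is increasing for $\sqsubseteq$. By concatenating images of segments, every point and every comparable pair lies on a rising track.

Let $y,z$ be incomparable, with rising tracks $\Gamma_y,\Gamma_z$ through them. These tracks cannot meet on the closed interval between the levels of $y$ and $z$, since a meeting would make the points comparable. Write $y\lhd z$ if $\Gamma_y$ is the lower track on that interval. This is equivalent both to $y\in\Gamma_z^-$ and to $z\in\Gamma_y^+$, so it depends on neither choice of track.

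The relation $\lhd$ is transitive. Suppose $a\lhd b\lhd c$. If $a$ and $c$ were comparable, a rising track through both would have $b$ on both sides. If $c\lhd a$, then at the median of the three levels, the three tracks would form a cycle in the order of Step 2. Hence $a\lhd c$.

If the incomparable pairs of a poset have a transitive orientation $\lhd$, then $\sqsubseteq\cup\lhd$ and $\sqsubseteq\cup\rhd$ are linear orders whose intersection is $\sqsubseteq$ (Dushnik and Miller, 1941). These two orders will supply the new states.

**Step 4: check consistency across time.** For $t+1<T$, we claim that
$$\lambda_t(u)=\lambda_t(v)\quad\Longrightarrow\quad\lambda_{t+1}(u,x)=\lambda_{t+1}(v,x).$$
Let $c$ be the common level. If $c\in\{0,1\}$, then $u=v$. Otherwise, for $u'\in g^{-1}(c)$, the value $\zeta_{t+1}(u',x)$ is a continuous nonzero function of $\lambda_t(u')\in Y_c$. Since $Y_c$ is an arc or a point, this function has a continuous logarithm $\Lambda$. The difference
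$$\ell_{t+1}(u',x)-\Lambda(\lambda_t(u'))$$
is continuous and takes values in $2\pi i\mathbb Z$. It is constant on the connected set $g^{-1}(c)$, which proves the claim.

Now suppose $\lambda_t(u)\sqsubseteq\lambda_t(v)$ and $x\le x'$. Applying the claim along a chain that witnesses the relation gives
$$\lambda_{t+1}(u,x)\sqsubseteq\lambda_{t+1}(v,x').$$
For $t=T-1$, the same chain gives $f(u,x)\le f(v,x')$, because $f$ is monotone and $\lambda_t$ determines the original state.

**Step 5: build the recurrence.** For $x\in X$ and $1\le t<T$, let $\hat h_t(x)$ be the pair of ranks of $\lambda_t(x_{1:t})$ in the two linear orders, among the points arising from $X$. Set $\hat h_0=0$ and $\hat h_T(x)=(f(x),0)$. By Steps 3 and 4, each assignment
$$(\hat h_{t-1}(x),x_t)\mapsto\hat h_t(x)$$
is well defined and monotone on a finite set.

For large $L$, a monotone real function $\varphi$ on a finite set $P$ has the monotone piecewise-linear extension
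$$\xi\mapsto\max_{p\in P}\Big[\varphi(p)-L\sum_j(p_j-\xi_j)^+\Big].$$
Extend each coordinate of each update in this way, and let the head read the first coordinate. The resulting score agrees with $f$ on $X$. If $f$ is continuous, take $X$ to be a fine grid. Monotonicity then bounds the error by the oscillation of $f$ on a grid cell.

**The case $k=1$.** The level makes $h_t$ injective along every increasing broken line from $\mathbf 0$ to $\mathbf M$. It is therefore strictly monotone along each such line, in the direction determined by the two endpoints. After a sign change, $h_t$ is increasing on $C$ and attains all its values on the diagonal. Any two ordered states then come from ordered diagonal prefixes. Hence the updates before time $T$ and the map $(h_{T-1},x_T)\mapsto f$ are monotone on reachable states. The extension in Step 5 completes the proof. ∎

## Appendix B: The lower bound for the cubic EWMA score

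We prove Theorem 3 using the following result (Dybowski and Górka, 2024, Theorem B): every continuous map $[0,1]^n\to\mathbb R^{n-1}$ is constant on some connected set that meets two opposite faces.

Write $f=f^{\mathrm{cub}}$, $n=T-1$ and $d=\operatorname{adm}(f)$. Suppose $d(d+2)<n$. Set
$$m=(d+1)2^d,\qquad\sigma=\frac1{4m},\qquad\kappa=3\alpha^n\sigma^2,\qquad\eta=\frac{\kappa}{18n}.$$
Choose $0<a\le\sigma$ with $a^2<\kappa\eta^d/3$. Put $\tau_j=a\eta^{d+1-j}$ for $0\le j\le d+1$, and $\varepsilon=\kappa\tau_1/6$.

**Step 1: make the state continuous.** Restrict the preorders of Lemma 1 to a grid on $[0.1,0.9]^n$ of mesh at most $\varepsilon/(6n)$. Represent each preorder by ranks and interpolate multilinearly. This gives a continuous monotone map $h=(h^1,\dots,h^d)$.

If $h(p)\preceq h(q)$, the inequality persists after rounding $p$ down and $q$ up to the grid. The prefix derivatives of $f$ lie in $[0,3]$, so (2) gives
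$$h(p)\preceq h(q)\quad\Longrightarrow\quad f(p,w)\le f(q,w)+\varepsilon\quad\text{for all }w.\tag{5}$$

**Step 2: fix the state at several scales.** The map
$$u\mapsto\big(h(u+\tau_j\mathbf 1)\big)_{j=0}^{d+1}$$
on $[0.1,0.6]^n$ has fewer than $n$ coordinates. It therefore has a constant value $(z_0,\dots,z_{d+1})$ on a connected set $K$ along which some coordinate $u_s$ takes every value in $[0.1,0.6]$. Monotonicity gives $z_0\preceq\dots\preceq z_{d+1}$.

For $u\in K$, define
$$B_j(u)=\{i:h^i(u+a\mathbf e_s)\ge z_j^i\}.$$
These are $d+2$ nested subsets of $[d]$, so $B_j(u)=B_{j+1}(u)$ for some $j\le d$. There are at most $m$ possibilities for this index and set. Among $m+1$ points of $K$ whose $s$th coordinates are spaced $2\sigma$ apart, two points $u,v$ therefore share the same index $j$ and set $B$.

**Step 3: compare two prefixes.** Put
$$p=u+\tau_{j+1}\mathbf e_s,\qquad q=v+a\mathbf e_s+\tau_j\mathbf 1.$$
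For $i\in B$,
$$h^i(p)\le z_{j+1}^i\le h^i(v+a\mathbf e_s)\le h^i(q).$$
For $i\notin B$,
$$h^i(p)\le h^i(u+a\mathbf e_s)<z_j^i\le h^i(q).$$
By (5), $f(p,w)\le f(q,w)+\varepsilon$ for every $w$.

Take $w=v_s$. The interval $[u_s,u_s+\tau_{j+1}]$ stays at distance at least $\sigma$ from $w$. The formula for $f$ then gives
$$f(p,w)\ge f(u,w)+\kappa\tau_{j+1},\qquad f(q,w)\le f(v,w)+a^3+3n\tau_j.$$
Since $h(v+\tau_j\mathbf 1)=h(u+\tau_j\mathbf 1)$, (5) also gives
$$f(v,w)\le f(u,w)+3n\tau_j+\varepsilon.$$
Combining these inequalities,
$$\kappa\tau_{j+1}\le a^3+6n\tau_j+2\varepsilon<\frac{\kappa\tau_1}{3}+\frac{\kappa\tau_{j+1}}{3}+\frac{\kappa\tau_1}{3}\le\kappa\tau_{j+1},$$
a contradiction. Hence $d(d+2)\ge T-1$, which is equivalent to $d\ge\sqrt T-1$. ∎
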